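# THE HAUSDORFF DIMENSION OF THE BOUNDARY OF A CLUMP IN A PLANAR MULTITYPE BOOLEAN MODEL WITH CONVEX GRAINS

Claude

*Autonomous unpublished manuscript*

Hall and Polzehl attached a dimension $D$ to a planar Boolean model with infinitely many small grains by viewing the whole pattern at varying resolution. We study the boundary of an individual clump. The grains are isotropic and convex, with bounded size and eccentricity, and their size distribution is otherwise arbitrary. Unless all the grains merge into one clump, every clump boundary has the same nonrandom Hausdorff dimension, given by a one-point exponent, and is rectifiable if and only if the uncovered set has positive area. In particular, when $D<2$ its dimension is 1. In self-similar models, where $D=2$, the dimension exceeds 1 up to a critical intensity, has an explicit first-order expansion at low intensity, and jumps upward when the clumps merge.

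*AMS 2020 subject classifications.* Primary 60D05; secondary 28A80, 60K35, 62M30.

*Key words and phrases.* Continuum percolation, Hausdorff dimension, Poisson process, porosity, rectifiability, self-similarity.

## 1. Introduction

A Boolean model builds a pattern from grains dropped independently on the plane, and the connected pieces of the pattern are called clumps. If grains of all sizes are present, each grain is fringed by smaller ones, these by smaller ones still, and so on. Whether the resulting edge is a fractal, and of what dimension, is the first thing one would like to know about such a model of a rough material.

Hermann and Ohser (1993) used models of this kind to describe rust, with about $s^{-D}$ grains of size greater than $s$ per unit area and $1<D<2$. Hall and Polzehl (1996) pointed out that the usual definitions of dimension give nothing but the value 2 when applied to the total boundary of the pattern. They showed that $D$ is recovered if grains smaller than $\varepsilon$ are ignored and a tube of width $\varepsilon$ is drawn around what remains. That construction pools the boundaries of ever more clumps. It leaves open the dimension of the boundary of any one of them.

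In this paper we answer that question for isotropic convex grains of bounded size and eccentricity, with no regularity condition on the distribution of sizes. Either all the grains form a single clump, or the Hausdorff dimension of every clump boundary is given by one formula. In the second case the boundaries are rectifiable exactly when the uncovered set has positive area, so for $D<2$ they are not fractal. Fractal boundaries do occur at the self-similar value $D=2$. There we find the dimension to first order in the intensity, and we show that it jumps at the intensity where the clumps merge.

A point lies on the boundary of a clump when it is uncovered and yet grains arbitrarily close to it are connected to distant ones. The two requirements pull in opposite directions. Our main tool is that the probability of meeting both factorizes over scales, with constants that are uniform over size distributions whose density per scale is bounded. The argument has to cover, within a single model, scales that are empty, scales that are crossed by one large grain and scales that resemble critical percolation.

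The model and results are given in Section 2. Section 3 establishes the factorization, and the theorems are proved in Section 4.

The closest earlier work concerns scale-invariant models. The dimension of the uncovered set is classical; see Zähle (1984). Nacu and Werner (2011) showed that the "carpet," the part of the uncovered set accessible from outside, has a nonrandom dimension, and they expanded it at low intensity. Our second moment argument follows their general plan, but the carpet is a different set, whose dimension tends to 2 at low intensity. Discontinuity of crossing probabilities at the critical intensity is due to Chayes, Chayes and Durrett (1988) for fractal percolation and to Broman and Camia (2010) for Poisson models. Conditions that force random curves or continua to have dimension greater than 1 are given by Aizenman and Burchard (1999), Broman, Camia, Joosten and Meester (2013) and Basdevant, Blanc, Curien and Singh (2023). They do not identify the dimension. Teixeira and Ungaretti (2026) study the regularity of interfaces formed by random sticks. When the grains are planar Brownian loops, conformal invariance gives the exact dimension of outer boundaries [Sheffield and Werner (2012), Beffara (2008)]. For Brownian loops in space, see Jego and Lupu (2026) on the one-arm exponent and Gao (2026) on the dimension of clusters.

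## 2. Clumps and their dimension

### 2.1. *Discrete multitype disc model*

We first describe the results for the model of Hermann and Ohser. For each $i\ge1$, discs of radius $C_2\alpha^i$ are centered at the points of a Poisson process of intensity $C_1\beta^i$, where $\alpha<1<\beta$ and the processes are independent. Here $D=\log\beta/\log(1/\alpha)$.

If $\alpha^2\beta<1$, that is, if $D<2$, every bounded part of a clump boundary lies on a curve of finite length, and the boundary has dimension 1.

If $\alpha^2\beta=1$, put $\gamma=\pi C_1C_2^2/\log(1/\alpha)$. There is a critical value $\gamma_c\in(0,1)$, depending on $\alpha$. For $\gamma\le\gamma_c$ all clump boundaries have the same dimension $\delta(\gamma)$, and
$$1+\eta\gamma\le\delta(\gamma)\le2-\gamma-\eta,$$
where $\eta>0$ is an absolute constant. As $\gamma\to0$ with $\alpha$ fixed, $\delta(\gamma)=1+\gamma+O\{\gamma^2\log(1/\gamma)\}$. For $\gamma_c<\gamma<2$ there is a single clump, and its boundary has dimension $2-\gamma$.

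### 2.2. *General multitype models*

Write $B(x,s)$ for the open disc with center $x$ and radius $s$, $\|\cdot\|$ for area and $L(\cdot)$ for perimeter. The following assumptions are in force throughout.

Let $S$ be a random open convex set, of diameter at most 1, that contains $B(0,\kappa)$ for a fixed $\kappa>0$. Its law is invariant under rotations and reflections about the origin. Let $\nu$ be a nonzero measure on $(0,1]$ whose cumulative intensity $\lambda(s)=\nu[s,1]$ is finite for each $s>0$. The *grains* are the sets $x+rS$, where the triples $(x,r,S)$ form a Poisson process with intensity $\Lambda=dx\,\nu(dr)\,P(dS)$. We call $x$ the center and $r$ the *scale* of the grain.

Let $U(s,t)$ be the union of the grains with scales in $(s,t]$. The *clumps* are the connected components of $U=U(0,1)$. By ergodicity, either there is almost surely one clump, or there is almost surely more than one. We call the model *merged* in the first case and *separated* in the second. Put
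$$a=E\|S\|,\qquad b=\frac{E\{L(S)^2\}}{2\pi},\qquad M(s,t)=\int_{(s,t]}r^2\,\nu(dr),\qquad p(s,t)=e^{-aM(s,t)}.$$
Thus $p(s,t)=P\{0\notin U(s,t)\}$, and $p(\varepsilon,1)$ is the porosity at resolution $\varepsilon$.

Let $K_y(\varepsilon,t)$ be the component of $B(y,\varepsilon)\cup U(0,t)$ that contains $y$, and put
$$R_y(\varepsilon,t)=\sup\{|x-y|:x\in K_y(\varepsilon,t)\},\qquad R'_y(\varepsilon,t)=\min\{R_y(\varepsilon,t),t\}.$$
The subscript is omitted when $y=0$. Let $P^0$ and $E^0$ refer to the model from which all grains containing the origin have been deleted. Define
$$u(\varepsilon,t)=t^{-1}E^0R'(\varepsilon,t),$$
and, for $\varepsilon\le t$,
$$q(\varepsilon,t)=p(\varepsilon,t)\,u(\varepsilon,t),\qquad \ell(\varepsilon,t)=(t/\varepsilon)\,q(\varepsilon,t).$$
We drop the second argument of $p$, $q$ and $\ell$ when it equals 1. Our first theorem shows that $\ell(\varepsilon)$ is the order of the length of a clump boundary measured with a yardstick $\varepsilon$.

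The boundary $\partial\mathcal C$ of a clump $\mathcal C$ is its full topological boundary, including the edges of its holes. An open disc $\mathcal R$ *straddles* $\mathcal C$ if it meets $\mathcal C$ and is not contained in the closure of $\mathcal C$. In a separated model every clump is straddled by some disc. Let $A(\varepsilon)$ be the area of the $\varepsilon$-neighborhood of $\partial\mathcal C\cap\mathcal R$.

**THEOREM 2.1.** *Suppose that the model is separated.*

(i) *With probability 1, for every clump $\mathcal C$ and every disc $\mathcal R$ that straddles it, the Hausdorff dimension of $\partial\mathcal C\cap\mathcal R$ equals*
$$\delta=1+\liminf_{\varepsilon\to0}\frac{\log\ell(\varepsilon)}{\log(1/\varepsilon)}.$$
*If the lower limit is a limit, then the Minkowski dimension exists and also equals $\delta$.*

(ii) *Fix a point $x_0$ and a disc $\mathcal R$. On the event that $x_0$ lies in a clump $\mathcal C$ straddled by $\mathcal R$,*
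$$\log A(\varepsilon)=\log\{\varepsilon\ell(\varepsilon)\}+O_p(1)\qquad\text{as }\varepsilon\to0.$$

The uncovered set has positive area if and only if $M(0,1)<\infty$. The same condition decides rectifiability.

**THEOREM 2.2.** *If $M(0,1)<\infty$, then the model is separated and, with probability 1, every bounded part of every clump boundary lies on a curve of finite length. The sets in Theorem 2.1(i) then have Hausdorff and Minkowski dimension 1. If the model is separated and $M(0,1)=\infty$, then with probability 1 none of those sets lies on a curve of finite length.*

The first case includes every model with $\lambda(s)=s^{-D+o(1)}$ and $D<2$.

### 2.3. *Properties of $\ell$ and $\delta$*

**2.3.1. *General bounds.*** Let $\gamma_-$ and $\gamma_+$ be the lower and upper limits of $\log p(\varepsilon)/\log\varepsilon$ as $\varepsilon\to0$.

**THEOREM 2.3.** *There is a constant $\eta>0$, depending only on $\kappa$, such that in every separated model*
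$$c\,p(\varepsilon)^{-\eta}\le\ell(\varepsilon)\le C\varepsilon^{\eta-1}p(\varepsilon),\qquad0<\varepsilon\le1,$$
*where $c,C>0$ may depend on the model. Hence $1+\eta\gamma_-\le\delta\le2-\gamma_+-\eta$.*

**2.3.2. *Dilute models.*** When each scale covers little area, length and porosity are related by an explicit exponent,
$$\chi=\frac ba-1=\frac{E\{L(S)^2\}}{2\pi E\|S\|}-1.$$
By the isoperimetric inequality $\chi\ge1$, with equality only for discs. For randomly oriented squares, $\chi=8/\pi-1$.

**THEOREM 2.4.** *There are constants $m_0,C>0$, depending only on $\kappa$, with the following property. Let $0<\rho\le1$ and $0<m\le m_0$, and suppose that $M(t/2,t)\le m$ for all $t\le\rho$. Then the model is separated, and for $\varepsilon\le\rho$,*
$$|\log\ell(\varepsilon,\rho)+\chi\log p(\varepsilon,\rho)|\le C+Cm\log(1/m)\,|\log p(\varepsilon,\rho)|.$$
*In particular, if $s^2\lambda(s)\to0$ as $s\to0$ and $M(0,1)=\infty$, then $\ell(\varepsilon)=p(\varepsilon)^{-\chi+o(1)}$.*

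For example, $\nu(dr)=\theta r^{-3}dr/\log(e/r)$ gives nonrectifiable boundaries of dimension 1, whose length grows as $\{\log(1/\varepsilon)\}^{\chi a\theta+o(1)}$.

**2.3.3. *Self-similar models.*** Suppose that $\nu=\gamma\nu_1$, where, for some $\alpha\in(0,1)$, we have $\nu_1(\alpha I)=\alpha^{-2}\nu_1(I)$ for all Borel sets $I\subset(0,1]$. Normalize $\nu_1$ so that $p(\alpha)=\alpha^\gamma$. Examples are the scale-invariant model $\nu(dr)=(\gamma/a)r^{-3}dr$ and, after a change of units, the model of Section 2.1 with $\alpha^2\beta=1$.

**THEOREM 2.5.** *For such a family there is a number $\gamma_c\in(0,1)$ with the following properties.*

(i) *If $0<\gamma\le\gamma_c$, the model is separated and $\ell(\varepsilon)\asymp\varepsilon^{1-\delta(\gamma)}$. The sets in Theorem 2.1(i) have Hausdorff and Minkowski dimension $\delta(\gamma)$, and $1+\eta\gamma\le\delta(\gamma)\le2-\gamma-\eta$.*

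(ii) *As $\gamma\to0$, $\ \delta(\gamma)=1+\chi\gamma+O\{\gamma^2\log(1/\gamma)\}$.*

(iii) *If $\gamma_c<\gamma<2$, the model is merged and the boundary of its clump has Hausdorff dimension $2-\gamma$ with probability 1.*

*The dimension therefore jumps upward by at least $\eta$ as $\gamma$ passes $\gamma_c$.*

We do not obtain a closed form for $\delta(\gamma)$, and we do not prove that it is monotone or continuous on $(0,\gamma_c]$.

**2.3.4. *Implications for estimation.*** Suppose that the statistic $2-\log A(\varepsilon)/\log\varepsilon$ is computed from the outline of one clump. If $D<2$ it converges to 1, and so it does not estimate $D$. In a separated self-similar model it equals $\delta+O_p(1/|\log\varepsilon|)$.

## 3. Comparison of resolution levels

### 3.1. *Preliminaries*

In this section we fix $\rho\le1$, discard the grains of scale greater than $\rho$, and assume that $M(t/2,t)\le m<\infty$ for all $t$. The letters $c$ and $C$ denote positive constants that depend only on $\kappa$, on an upper bound for $m$, and on the parameters $k$ and $\mu$ where these appear. Our aim is the following result, which is of the type introduced for critical percolation by Kesten (1987).

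**PROPOSITION 3.1.** *For $\varepsilon\le t\le\rho$,*
$$c\,q(\varepsilon,t)\,q(t,\rho)\le q(\varepsilon,\rho)\le C\,q(\varepsilon,t)\,q(t,\rho).$$

Since $p$ is exactly multiplicative, the same inequalities then hold for $u$ and $\ell$.

We use the Mecke formula and the Harris–FKG inequality for Poisson processes [Last and Penrose (2018)]. We also use the BK inequality: the probability that two increasing events occur on disjoint finite sets of grains is at most the product of their probabilities [van den Berg (1996)]. Infinite $\nu$ is handled there by truncation and a monotone limit. Finally, we use the strong Markov property. Given a component explored from a fixed point or disc, or a covered interval explored along a line, the grains that miss it form a Poisson process with the correspondingly restricted intensity.

Four elementary facts will be needed. First, for $s\le kt$,
$$\Lambda\{G:\ G\text{ has scale}>t,\ \partial G\text{ meets }\bar B(0,s)\}\le Cs\int_{(t,\rho]}r\,\nu(dr)\le Cms/t.\tag{3.1}$$
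Second, if a grain $G$ has center $x$ and scale $r$, and $g\in\bar G$, then $|x-g|\le r$ and
$$B\{g+\theta(x-g),\theta\kappa r\}\subset G,\qquad0<\theta\le1.\tag{3.2}$$
Third, $R'_y=R'_y(\varepsilon,t)$ is determined by the grains of scale at most $t$ that meet $B(y,t)$, and
$$K_y(\varepsilon,\rho)=K_y(\varepsilon,t)\quad\text{if }R'_y<t\text{ and no grain of scale}>t\text{ meets }B(y,R'_y).\tag{3.3}$$
Fourth, let $Z$ be uniform on $(0,\rho)$ and independent of the model. Grains of scale at most $\varepsilon$ that contain $y$ lie inside $B(y,\varepsilon)$, and so
$$u(\varepsilon,\rho)=P^0\{R(\varepsilon,\rho)>Z\},\qquad q(\varepsilon,\rho)=P\{y\notin U(\varepsilon,\rho),\ R_y(\varepsilon,\rho)>Z\}.\tag{3.4}$$
Replacing $Z$ by $Z/k$, where $k\ge1$, multiplies probabilities of this form by at most $k$.

A set *crosses the annulus* $(t,t')$ if it contains a path in $t\le|x|\le t'$ joining the two bounding circles. Let $f_s(t)$ be the probability that $U(0,s)$ crosses the annulus $(t,3t)$. The next lemma needs no bound on $M$.

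**LEMMA 3.2.** (i) *There is a universal nondecreasing function $\psi$, positive on $(0,1]$ and with $\psi(1-)=1$, such that $U(0,s)$ has each of the following properties with probability at least $\psi\{f_s(t)\}$: it crosses a given $2t\times t$ rectangle lengthways; it crosses $[-20t,20t]^2$ from left to right; it contains a circuit around the origin in $3t<|x|<10t$.*

(ii) *There is a universal $f_*\in(0,1)$ such that, if $f_t(t)\le f_*$, then $U(0,t)$ crosses the annulus $(t,nt)$ with probability at most $Ce^{-cn}$.*

(iii) *Let $M(s,2s)\ge\mu>0$ and $0<y\le s$. Under $P^0$, the set $U(s,2s)$ covers the segment $[y,ks]$ of a given ray from the origin with probability at least $cy/s$. It covers a given circle about the origin, of radius between $3s$ and $ks$, with probability at least $c$.*

**PROOF.** (i) A crossing of the annulus crosses one of four $4t\times t$ rectangles the short way. By FKG, each such crossing has probability at least $1-\{1-f_s(t)\}^{1/4}$. Theorem 1 of Köhler-Schindler and Tassion (2023) concerns any positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries. It bounds the probability of crossing a rectangle lengthways from below by an increasing homeomorphism of $[0,1]$, depending only on the aspect ratio, applied to the probability of crossing it the short way. Apply this to the edges of a fine lattice that are contained in the open set $U(0,s)$, and let the mesh tend to zero. Each of the three properties follows from a bounded number of lengthways crossings, and FKG completes the proof.

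(ii) Call $w\in t\mathbb Z^2$ open if $U(0,t)$ crosses the annulus $(t,3t)$ about $w$. The range of dependence is bounded. For large $n$, a crossing of $(t,nt)$ produces a self-avoiding path of at least $cn$ open sites, with diagonal steps allowed, that starts near the origin. Counting such paths gives the bound.

(iii) Consider the chords of length at least $\kappa s$ that grains with scales in $(s,2s]$ cut from the line. Their starting points form a Poisson process of intensity at least $\kappa s\,\nu(s,2s]\ge c/s$. A grain whose chord starts beyond the origin does not contain the origin. It is enough to have one starting point in $((1-\kappa/3)y,y)$, and one in each of a bounded number of consecutive intervals of length $\kappa s/3$ after $y$. For the circle, use a bounded number of grains centered within $\kappa s/2$ of suitable points on it. None of them can contain the origin. ∎

### 3.2. *Small grains next to large ones*

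Let $\varepsilon\le t$, and let $F$ be a nonrandom, locally finite union of possible grains of scale greater than $t$. We define two events, both of which require that $y\notin F\cup U(\varepsilon,t)$.

- The event $I_y$ requires in addition that $R'_y(\varepsilon,t)\ge\min\{t,\operatorname{dist}(y,F)\}$.
- The event $J_y$ requires in addition that $y$ be joined to $F$ by a path in $\{B(y,\varepsilon)\cup U(0,t)\}\cap B(y,t)$.

Then $J_y\subset I_y$.

**LEMMA 3.3.** (i) *For any point $z$, any random variable $0\le Y\le t$ and any event $H$,*
$$\int_{B(z,kt)}P[Y\ge\min\{t,\operatorname{dist}(y,\partial F)\},\,H]\,dy\le Ct\,E(Y;H).$$
*In particular, $\int_{B(z,kt)}P(I_y)\,dy\le Ct^2q(\varepsilon,t)$.*

(ii) *If $z\in\partial F$ lies on the boundary of an open disc of radius $t$ that misses $F$, then $\int_{B(z,3t)}P(J_y)\,dy\ge ct^2q(\varepsilon,t)$.*

**PROOF.** (i) By (3.2), each point of $\partial F$ is the apex of an open sector contained in $F$, of radius $\kappa t$ and half-angle $\kappa/2$, whose axis has one of a bounded number of fixed directions. No such sector contains a point of $\partial F$. Hence points of $\partial F$ that share a direction, and lie in a set of diameter less than $\kappa t$, lie on a Lipschitz graph with bounded constant. Therefore
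$$\|\{y\in B(z,kt):\operatorname{dist}(y,\partial F)\le s\}\|\le Cst.$$
Apply Fubini's theorem, using this bound when $Y<t$ and the area of $B(z,kt)$ when $Y=t$.

(ii) Suppose that $d=\operatorname{dist}(y,F)$ lies in $(0,\kappa t/2)$. Apply (3.2) at a nearest point of $\bar F$. It shows that $F$ contains a disc of radius $\kappa d$ centered on the circle $\partial B(y,2d)$, and hence a fraction at least $c$ of that circle. If $R'_y>2d$, some path of the kind allowed in $J_y$ reaches the circle. Invariance under rotations about $y$ gives
$$P(J_y)\ge c\,p(\varepsilon,t)\,P^0\{R'(\varepsilon,t)>2d\}.$$
By (3.2) again, $F$ contains a disc of radius $\kappa t$ centered within $t$ of $z$. Join its center to the center of the empty disc, and translate the segment sideways by less than $\kappa t$. Along each translate, $\operatorname{dist}(\cdot,F)$ falls from at least $t/2$ to 0. Hence, for $s\le\kappa t/2$,
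$$\|\{y\in B(z,3t):0<\operatorname{dist}(y,F)<s\}\|\ge2\kappa ts.$$
Fubini's theorem completes the proof. ∎

### 3.3. *Enlarging the central disc*

Let $H_t$ be the event that no grain contains $B(0,10t)$.

**LEMMA 3.4.** *For $t\le\rho$, $\ P\{H_t,\ R(20t,\rho)>Z\}\le Cq(t,\rho)$.*

**PROOF.** By (3.1), $P(H_t)\le Cp(t,\rho)$. Since $u(t,\rho)\ge t/\rho$, this deals with the case $Z\le20t$.

Put $\mathcal D=B(0,20t)$, and let $\mathcal O$ be the $\sigma$-field generated by $Z$ and the grains that miss $\mathcal D$. When $Z>20t$, call a possible grain $G$ an *exit* if it meets $\mathcal D$ and reaches outside $\bar B(0,Z)$, either by itself or through a chain of grains that miss $\mathcal D$. The set of exits is determined by $\mathcal O$, and $R(20t,\rho)>Z$ if and only if the model contains an exit. Let $\mathcal X$ be the set of exits that do not contain $B(0,10t)$. Given $\mathcal O$, the event in the lemma has probability
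$$P(H_t)\{1-e^{-\Lambda(\mathcal X)}\}\le Cp(t,\rho)\{1-e^{-\Lambda(\mathcal X)}\}.\tag{3.5}$$

We shall twice use the following consequence of the concavity of $1-e^{-x}$. If $\mathcal X_y\subset\mathcal X$ are possibly random subsets, and $\int P(G\in\mathcal X_y)\,dy\ge\theta$ for every $G\in\mathcal X$, then
$$\int E\{1-e^{-\Lambda(\mathcal X_y)}\}\,dy\ge\theta\{1-e^{-\Lambda(\mathcal X)}\}.\tag{3.6}$$
When $\Lambda(\mathcal X)=\infty$, this follows by passing to subsets of finite measure.

For $y\in\mathcal D$, let $\mathcal X_y$ consist of those $G\in\mathcal X$ with $0<\operatorname{dist}(y,G)<t$. Each $G\in\mathcal X$ misses a half-plane whose edge meets $B(0,10t)$. So some point of $B(0,11t)$ is at distance at least $t$ from $G$, while some point of $B(0,20t-t/4)$ is within $t/4$ of $G$. Between them lies a point at distance $t/2$ from $G$, and $G\in\mathcal X_y$ for every $y$ within $t/4$ of that point. Thus (3.6) holds with $\theta=ct^2$.

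Given $\mathcal O$, the probability that $y\notin U(t,\rho)$ and that the model contains a member of $\mathcal X_y$ is $p(t,\rho)\{1-e^{-\Lambda(\mathcal X_y)}\}$. On this event $R_y(t,\rho)>Z-20t$, and so $R_y(t,\rho)>Z/21$. Integrating over $y$ and using (3.4), we get
$$ct^2p(t,\rho)\,E\{1-e^{-\Lambda(\mathcal X)};Z>20t\}\le21\|\mathcal D\|\,q(t,\rho).$$
Together with (3.5), this proves the lemma. ∎

### 3.4. *Proof of Proposition 3.1*

*Step 1: the upper bound.* Take $F=U(t,\rho)$, and average the second formula in (3.4) over $y\in B(0,t)$. If $y\notin U(\varepsilon,\rho)$ and $I_y$ fails, then $R_y(\varepsilon,\rho)=R'_y(\varepsilon,t)$ by (3.3). This case contributes at most
$$P\{y\notin U(\varepsilon,\rho),\ R'_y(\varepsilon,t)>Z\}=q(\varepsilon,t)\,p(t,\rho)\,t/\rho,\tag{3.7}$$
which does not exceed $q(\varepsilon,t)q(t,\rho)$.

If $I_y$ occurs and $R_y(\varepsilon,\rho)>Z$, then $H_t$ occurs and $R(20t,\rho)>Z/2$. These last two events, and $F$, do not depend on the grains of scale at most $t$ that meet $B(0,2t)$. Condition on everything else, apply Lemma 3.3(i), and then apply Lemma 3.4. The contribution is at most $Cq(\varepsilon,t)q(t,\rho)$.

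*Step 2: the lower bound when scale $t$ is rarely crossed.* Let $f^0(t)$ be the $P^0$-probability that $U(0,\rho)$ crosses the annulus $(t,3t)$. Now let $\mathcal X$ be the set of exits that meet $\bar B(0,3t)$ and do not contain the origin.

If $R(t,\rho)>Z>20t$, then the annulus is crossed and the model contains an exit. The presence of an exit that misses $\bar B(0,3t)$ is independent of the crossing. Its $P^0$-probability is at most $P^0\{R(20t,\rho)>Z\}$, which is at most $Cu(t,\rho)$ by Lemma 3.4. Hence
$$u(t,\rho)\le20t/\rho+E\{1-e^{-\Lambda(\mathcal X)};Z>20t\}+Cf^0(t)\,u(t,\rho).\tag{3.8}$$
Fix $\zeta\in(0,f_*]$ so small that the last term is at most $u(t,\rho)/2$ when $f^0(t)\le\zeta$.

Each $G\in\mathcal X$ is convex, has scale greater than $t$, and has a boundary point in $\bar B(0,3t)$. For $y\in B(0,6t)$, let $\mathcal X_y$ be the set of $G\in\mathcal X$ for which $J_y$ occurs with $F=G$. The grains that determine these events are independent of $\mathcal O$. By Lemma 3.3(ii), therefore, (3.6) holds conditionally on $\mathcal O$ with $\theta=ct^2q(\varepsilon,t)$. If the model contains a member of $\mathcal X_y$ and $y\notin U(t,\rho)$, then $y\notin U(\varepsilon,\rho)$ and $R_y(\varepsilon,\rho)>Z/2$. As in Lemma 3.4, it follows that
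$$q(\varepsilon,\rho)\ge c\,q(\varepsilon,t)\,p(t,\rho)\,E\{1-e^{-\Lambda(\mathcal X)};Z>20t\}.$$
Also, $q(\varepsilon,\rho)$ is at least the quantity in (3.7). Comparison with (3.8) proves the lower bound when $f^0(t)\le\zeta$.

*Step 3: two ways of crossing scale $t$.* Suppose that $f^0(t)>\zeta$. Let $\xi>0$ be a small constant, to be chosen below, and let $\mu>0$ be small given $\xi$. Then at least one of the following holds:

(A) $M(s,2s)\ge\mu$ for some $s\in[\xi t,t/\xi]$;

(B) $f_{\xi t}(t)\ge\zeta/2$.

Indeed, if (A) fails, then by (3.1) the $P^0$-expected number of grains of scale greater than $\xi t$ that meet $\bar B(0,3t)$ is at most $C\xi+C(\xi)\mu$.

Put $Q(t)=P^0\{R(\varepsilon,\rho)>10t\}$. We claim that
$$u(\varepsilon,t)\le CQ(t)\quad\text{for every }t\in(0,\rho]\text{ with }f^0(t)>\zeta.\tag{3.9}$$
Both $u(\varepsilon,t)$ and $Q(t)$ equal 1 when $10t<\varepsilon$.

In case (A), condition on $U(0,s)$ and choose a point of $K(\varepsilon,s)$ at distance $R'(\varepsilon,s)/2$ from the origin. Lemma 3.2(iii), applied to the ray through that point, gives
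$$P^0\{R(\varepsilon,\rho)>4t/\xi\}\ge c\,u(\varepsilon,s)\ge c\,u(\varepsilon,t),\tag{3.10}$$
with constants depending on $\xi$ and $\mu$. The second inequality follows from monotonicity of $R'$ if $s\ge t$, follows from Step 1 if $\varepsilon<s<t$, and is trivial if $s\le\varepsilon$. This proves (3.9) in case (A).

In case (B), put $t'=\xi t$. The constants up to (3.12) do not depend on $\xi$ or $\mu$. For small $\xi$ we have $f_{t'}(t')>\zeta$, since otherwise Lemma 3.2(ii) would give $f_{t'}(t)\le C\xi^{-1}e^{-c/\xi}$. In particular, $f^0(t')>\zeta$.

Next we use an argument of van den Berg and Kesten (1985). With probability at least $\psi(\zeta/2)$, a chain of distinct grains of scale at most $t'$ crosses $[-20t,20t]^2$. One of them meets the vertical axis, and so lies in one of $O(1/\xi)$ fixed discs of radius $2t'$. The two remaining parts of the chain use disjoint sets of grains and lead from that disc to distance $20t$. By the BK inequality, $U(0,t')$ crosses the annulus $(2t',20t)$ with probability at least $c\xi^{1/2}$. Combine this crossing, by FKG, with a circuit in $3t'<|x|<10t'$ and with the event that defines $Q(t')$. The result is
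$$Q(t)\ge c\,\xi^{1/2}Q(t').\tag{3.11}$$

On the other hand, (3.1) and (3.3) show that $E^0\min\{R(\varepsilon,\rho),10t'\}\le CE^0R'(\varepsilon,t')$. Hence $u(\varepsilon,t)\le Q(t')+C\xi\,u(\varepsilon,t')$. Dividing by (3.11),
$$\frac{u(\varepsilon,t)}{Q(t)}\le C\xi^{-1/2}+C\xi^{1/2}\,\frac{u(\varepsilon,t')}{Q(t')}.\tag{3.12}$$
Fix $\xi$ so small that also $C\xi^{1/2}\le\frac12$, and then fix $\mu$. Iterate (3.12) until case (A) occurs or the scale falls below $\varepsilon/10$. This proves (3.9).

*Step 4: the lower bound when $f^0(t)>\zeta$.* In case (B), consider the events $R(\varepsilon,\rho)>10t$ and $R(t,\rho)>Z$, together with the event that there is a circuit in $3t<|x|<10t$. Jointly they imply that $R(\varepsilon,\rho)>Z$. By FKG conditional on $Z$, (3.9) and Lemma 3.2(i),
$$u(\varepsilon,\rho)\ge c\,u(\varepsilon,t)\,u(t,\rho).$$
In case (A) the argument is the same, using (3.10) and a covered circle of radius $3t/\xi$. ∎

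## 4. Proofs of Theorems 2.1–2.5

Each of Theorems 2.3, 2.1 and 2.2 relies on the one proved before it, and so we begin with Theorem 2.4. We first need a criterion for separation. Its proof is a block argument in the spirit of Chayes, Chayes and Durrett (1988) and Broman and Camia (2010). Put $h=4/\kappa\ge8$.

**LEMMA 4.1.** *If $f_s(t)<1$ for some $s,t>0$, the model is separated. Conversely, in a separated model there is a $t_0\in(0,1]$ such that*
$$f_{ht}(t)\le1-c\quad\text{and}\quad M(t/2,t)\le C\qquad\text{for all }t\le t_0,$$
*where $c$ and $C$ depend only on $\kappa$.*

**PROOF.** If $\nu$ is finite there are isolated grains. So in a merged model $\nu$ is infinite, $U$ is dense and connected, and $U$ crosses every annulus. With positive probability no grain of scale greater than $s$ meets a given annulus. By independence, $f_s(t)=1$.

Conversely, suppose that $f_{ht}(t)>1-c$ for arbitrarily small $t$. Call $w\in t\mathbb Z^2$ good if $U(0,ht)$ crosses both $w+[0,2t]\times[0,t]$ and $w+[0,t]\times[0,2t]$ lengthways. The crossings at neighboring good sites are connected, and the range of dependence is bounded in terms of $\kappa$. A site process with bounded range of dependence and marginals close enough to 1 dominates independent site percolation with parameter $0.9$ [Liggett, Schonmann and Stacey (1997)]. By Lemma 3.2(i), this applies if $c$ is small. Letting $t\to0$, we see that any two fixed open discs are almost surely joined in $U$. Every grain contains a rational disc, so the model is merged.

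Finally, a grain with scale in $(ht/2,ht]$ and center in $t<|x|<2t$ crosses the annulus $(t,3t)$ by itself. Hence $c\le\exp\{-3\pi t^2\nu(ht/2,ht]\}$, which gives the bound on $M$. ∎

In a separated model, then, Section 3 applies to every $\rho\le t_0$ with constants depending only on $\kappa$. It applies to $\rho=1$ with constants depending on the model.

**PROOF OF THEOREM 2.4.** Discard the grains of scale greater than $\rho$. Constants depend only on $\kappa$, and we write $\tilde m=m\log(1/m)$.

*Step 1: crossings.* We use the recursion of Gouéré (2008). A crossing of the annulus $(100t,300t)$ by $U(0,100t)$ may use a grain of scale greater than $t$, which has probability at most $Cm$. Otherwise $U(0,t)$ crosses two translates of the annulus $(t,3t)$, centered in fixed finite subsets of the circles of radii $150t$ and $250t$. These two crossings are independent, so
$$f_{100t}(100t)\le Cf_t(t)^2+Cm.$$
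If all scales below a cutoff are deleted, then $f_t(t)=0$ for small $t$. For small $m_0$, induction then gives $f_t(t)\le2Cm\le f_*$ for all $t$. A crossing uses finitely many grains, so the cutoff may be removed. By Lemma 4.1 the model is separated. The crossings of $(2r,6r)$ and $(8r,nr)$ by $U(0,r)$ are independent, so Lemma 3.2(ii) gives
$$P\{U(0,r)\text{ crosses the annulus }(2r,nr)\}\le Cme^{-cn},\qquad n\ge6.\tag{4.1}$$

*Step 2: two moment bounds.* Let $\varepsilon\le t\le r$, $R=R(\varepsilon,r)$ and $R'=R'(\varepsilon,t)$. By (3.3), the event $R>6t$ requires either that a grain of scale greater than $t$ meet $B(0,R')$, or that $R'=t$ and the annulus $(2t,6t)$ be crossed. By (3.1) and (4.1), its $P^0$-probability given $R'$ is at most $CmR'/t$. Thus $P^0(R>6t)\le CmE^0R/t$. Similarly, $P^0(R>nr)\le Cme^{-cn}E^0R/r$ for $n\ge6$. Integration gives
$$E^0R^2\le36\varepsilon^2+Cmr\,E^0R.\tag{4.2}$$

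Next let $G$ be a fixed open convex set of diameter at most $r$. Let $\Delta$ be the supremum of the distance from $G$ over its component in $G\cup U(0,r)$. For $s\le r$, cover $\partial G$ by $O(r/s)$ discs of radius $s$ centered on it. If $\Delta>4s$, then either $U(0,s)$ crosses the annulus $(s,3s)$ about one of the centers, or a grain with scale in $(s,r]$ comes within $3s$ of $\partial G$. Each event has probability at most $Cmr/s$. Together with (4.1), this yields
$$E\Delta\le C\tilde m\,r.\tag{4.3}$$

*Step 3: a hitting formula.* Let $K\ni0$ be bounded, open and connected, and let $W$ be the perimeter of its convex hull $\hat K$. Let $G$ be a bounded open convex set of perimeter $L$. The set of $x$ for which $x+G$ meets $K$ but does not contain the origin has area $\|K+(-G)\|-\|G\|$. We claim that the average $\omega$ of this area over rotations of $G$ satisfies
$$LW/2\pi\le\omega\le LW/2\pi+W^2.\tag{4.4}$$

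For convex $\Pi$ we have $\|\hat K+\Pi\|=\|\hat K\|+2V(\hat K,\Pi)+\|\Pi\|$, where $V$ denotes mixed area. The rotational average of $2V(\hat K,\Pi)$ is $WL(\Pi)/2\pi$ [Santaló (1976)]. This gives the upper bound. For the lower bound we show that
$$\|K+\Pi\|\ge2V(\hat K,\Pi)+\|\Pi\|;$$
compare Fradelizi and Marsiglietti (2014). By approximation from inside, we may take $K$ to be a polygonal tree and $\Pi$ to be a convex polygon with the origin in its interior. The right derivative of $\|K+s\Pi\|$ is the integral, along the boundary of $K+s\Pi$, of the support function of $\Pi$ at the outer normal. The outer boundary of this connected set passes through the vertices of its convex hull in order. The support function is positive and sublinear, so the integral is at least its value for the hull, namely $2V(\hat K,\Pi)+2s\|\Pi\|$. Integrating over $0<s<1$ proves the claim.

*Step 4: adding the grains in order of size.* Write the restriction of $\nu$ to $(\varepsilon,\rho]$ as the image of Lebesgue measure on $(0,\tau_1]$ under a nondecreasing function $r=r(\tau)$. Under $P^0$, start with the grains of scale at most $\varepsilon$, and let grains of scale $r(\tau)$ arrive at time $\tau$, at unit rate per unit area. Let $K_\tau$ be the component containing $B(0,\varepsilon)$ at time $\tau$. Let $W_\tau$ be the perimeter of its convex hull, and put $\phi(\tau)=E^0W_\tau$. By (4.1), $\phi$ is finite and $2\pi\varepsilon\le\phi(0)\le C\varepsilon$.

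Suppose that a grain $G$ of perimeter $L$ arrives and meets $K_\tau$. Then $W_\tau$ increases by at least $(L-W_\tau)_+$. It increases by at most $L+2\pi\Delta$, where $\Delta$ is formed from the grains that miss $K_\tau$. This is because hull perimeter is subadditive for intersecting sets, by Cauchy's width formula. By the strong Markov property, (4.3) holds conditionally on $K_\tau$.

The Mecke formula and (4.4) now show that $\phi$ is absolutely continuous and that
$$|\phi'(\tau)-br^2\phi(\tau)|\le C\tilde m\,r^2\phi(\tau)+Cr\,E^0W_\tau^2.$$
The grains present at time $\tau$ form a model to which (4.2) applies, and $W_\tau$ lies between 2 and $2\pi$ times the corresponding $R$. Therefore $E^0W_\tau^2\le C\varepsilon^2+Cmr\phi(\tau)$. Since $\phi\ge\varepsilon$,
$$|(\log\phi)'-br^2|\le C\tilde m\,r^2+C\varepsilon r.$$
Integrating, and using the second inequality in (3.1), we obtain
$$|\log\{\phi(\tau_1)/\varepsilon\}-bM(\varepsilon,\rho)|\le C+C\tilde m\,M(\varepsilon,\rho).$$

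For $R=R(\varepsilon,\rho)$ we have $R\le\min(R,\rho)+R^2/\rho$. By (4.2) and the bound $\rho u(\varepsilon,\rho)\ge\varepsilon$, it follows for small $m_0$ that $\phi(\tau_1)\asymp\rho u(\varepsilon,\rho)$. Since $\log p=-aM$ and $a\ge\pi\kappa^2$, the stated inequality follows. For the last assertion of the theorem, compare $\ell(\varepsilon)$ with $\ell(\varepsilon,\rho)$ by Proposition 3.1, and let $\varepsilon\to0$ and then $\rho\to0$. ∎

**PROOF OF THEOREM 2.3.** By Proposition 3.1 it suffices to prove that, for $\varepsilon\le\rho\le t_0$ and with constants depending only on $\kappa$,
$$u(\varepsilon,\rho)\le C(\varepsilon/\rho)^{\eta},\tag{4.5}$$
$$\ell(\varepsilon,\rho)\ge c\exp\{cM(\varepsilon,\rho)\}.\tag{4.6}$$

*Step 1: proof of (4.5).* Let $j\ge3$ and $t_i=\rho j^{-2i}$ for $1\le i\le n$. Under $P^0$, the events that $U(0,jt_i)$ crosses the annulus $(t_i,3t_i)$ depend on disjoint sets of grains. By Lemma 4.1 and (3.1), each has probability at most $1-c$. The probability that a grain of scale greater than $jt_i$ meets the $i$th annulus is at most $C/j$. Hence
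$$u(t_n,\rho)\le3j^{-2}+(1-c)^n+Cn/j.$$
Choose $n$ and then $j$ so that the right side, multiplied by the upper constant in Proposition 3.1, is at most $\frac12$. Iteration gives (4.5).

*Step 2: covering a ray.* Let $s\le t\le t_0$, and let $\mathcal W$ be the part of the horizontal axis not covered by $U(s,t)$. Put
$$X(s,t)=\inf(\mathcal W\cap[s,\infty)),\qquad v(s,t)=t^{-1}E^0\min\{X(s,t),t\}.$$
Then $v\le u$. Let $g$ be the last point of $\mathcal W$ in $(-\infty,0]$. Translation by $-y$ gives
$$t\,p(s,t)\,v(s,t)=\int_0^tP(0\in\mathcal W,\ \mathcal W\cap[s,y]=\emptyset)\,dy=E\,\mathrm{length}\{\mathcal W\cap(g-s,g]\cap[-t,0]\}.$$
The right side is at most $s$. By Lemma 4.1 at scale $t/6$, we have $P(g\ge-t/2)\ge c$. By convexity, the grains of $U(s,t)$ that meet $[g,0]$ miss $(-\infty,g]$. Given those grains, (3.1) shows that $[g-s,g]\subset\mathcal W$ with probability at least $c$. Therefore
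$$c\,\frac{s}{t\,p(s,t)}\le v(s,t)\le\frac{s}{t\,p(s,t)},\qquad\text{and so}\qquad\ell(s,t)\ge c.\tag{4.7}$$

*Step 3: many dense scales.* Decrease $m_0$, if necessary, so that $Cm_0\log(1/m_0)\le\frac12$ in Theorem 2.4. Consider the intervals $(2^{-j-1}\rho,2^{-j}\rho]$ contained in $(\varepsilon,\rho]$, and call one *dense* if its $M$-mass is at least $m_0/2$. Suppose that there are $n$ dense intervals $(t_i,2t_i]$, with $t_1<\dots<t_n$. We show that $\ell(\varepsilon,\rho)\ge cn$.

Work under $P^0$, with $Z$ as in (3.4), and define three events.

- $E_i^+$: the set $U(\varepsilon,2t_i)$ covers $[\varepsilon,4t_i]$ on the positive axis.
- $E_i^\circ$: the set $U(t_i,2t_i)$ covers the circle $|x|=3t_i$.
- $E_i^-$: the analogue of $X(t_i,\rho)$ for the negative axis exceeds $Z$.

Their intersection $E_i$ implies that $R(\varepsilon,\rho)>Z$. Put $v_0=\varepsilon/\{\rho\,p(\varepsilon,\rho)\}$. Lemma 3.2(iii), with $y=\min\{X(\varepsilon,t_i),t_i\}$, gives $P^0(E_i^+)\ge c\,v(\varepsilon,t_i)$. By FKG and (4.7),
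$$P^0(E_i)\ge c\,v(\varepsilon,t_i)\,v(t_i,\rho)\ge cv_0.$$
A convex grain that misses the origin cannot meet both half-axes, and so $E_j^+$ and $E_i^-$ are independent. For $i\le j$, (4.7) and (4.5) give
$$P^0(E_i\cap E_j)\le v(\varepsilon,2t_j)\,v(t_i,\rho)\le\frac{v_0\,t_i}{2t_j\,p(t_i,2t_j)}\le Cv_0\,u(t_i,2t_j)\le Cv_0\,2^{-\eta(j-i)}.$$
By the Cauchy–Schwarz inequality, $u(\varepsilon,\rho)\ge P^0(\bigcup E_i)\ge cnv_0$. This is the required bound.

*Step 4: proof of (4.6).* Each dyadic interval has $M$-mass at most $C$. If fewer than $n$ intervals are dense, then some run $(s,t]$ of nondense intervals has mass at least $n^{-1}M(\varepsilon,\rho)-C$. Deleting the grains of scale at most $s$ can only decrease $\ell(s,t)$. Theorem 2.4 and the bound $\chi\ge1$ therefore give $\ell(s,t)\ge c\exp\{aM(s,t)/2\}$. Also, $\ell(\varepsilon,\rho)\ge c\,\ell(s,t)$ by Proposition 3.1 and (4.7).

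With Step 3, this shows that $\ell(\varepsilon,\rho)\to\infty$ as $M(\varepsilon,\rho)\to\infty$, at a rate that depends only on $\kappa$. Let $c_0$ be the lower constant in Proposition 3.1, and choose $M_0$ so that $c_0\ell\ge2$ on every interval of mass at least $M_0$. Divide $(\varepsilon,\rho]$ into intervals of mass between $M_0$ and $M_0+C$, and one remainder of smaller mass. Proposition 3.1, with (4.7) for the remainder, gives (4.6). ∎

**PROOF OF THEOREM 2.1.** Constants may now depend on the model. Put $N(s)=\ell(s)/s=q(s)/s^2$, so that $\delta=\liminf\log N(s)/\log(1/s)$. By Proposition 3.1 and (4.7),
$$N(s')\ge c\,(s/s')\,N(s),\qquad s'\le s\le t_0.\tag{4.8}$$

*Step 1: upper bounds.* Let $d\le1$, and suppose that $x$ is within $\varepsilon$ of the boundary of a clump of diameter greater than $2d$. Then no grain contains $B(x,10\varepsilon)$, and $R_x(20\varepsilon,1)\ge d$. By Lemma 3.4 this has probability at most $Cq(\varepsilon)/d$. So in a fixed bounded region the set of such $x$ has expected area $O\{q(\varepsilon)/d\}$.

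Markov's inequality, followed by $d\to0$, gives the upper half of (ii). Fatou's lemma, along a sequence that attains the lower limit, shows that the lower Minkowski dimension is at most $\delta$. The same then holds for the Hausdorff dimension. If the limit exists, the Borel–Cantelli lemma along $\varepsilon=2^{-j}$ bounds the upper Minkowski dimension by $\delta$.

*Step 2: reduction to an energy bound.* Fix $x_0$, $\mathcal R$ and a summable sequence $w_j\ge0$, and let $\mathcal C$ be the clump containing $x_0$. Put
$$\Phi(x,y)=\sum_{j\ge1}w_jN(2^{-j})\,\mathbf 1(|x-y|<2^{-j}).$$
Let $\mathcal E$ be the event that $\partial\mathcal C\cap\mathcal R$ carries a probability measure $\sigma$ with $\iint\Phi\,d\sigma\,d\sigma<\infty$. We shall prove that
$$\mathcal E\text{ occurs almost surely on the event that }\mathcal R\text{ straddles }\mathcal C.\tag{4.9}$$

Take $w_j=j^{-2}$. Then $\sigma$ has finite $\delta'$-energy for every $\delta'<\delta$, and so the Hausdorff dimension is at least $\delta$ [Falconer (1990), Theorem 4.13]. Letting $x_0$ and $\mathcal R$ range over rational points and discs completes (i).

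For (ii), apply the Cauchy–Schwarz inequality to the function $x\mapsto\sigma\{B(x,s/2)\}$. It gives $(\sigma\times\sigma)(|x-y|<s)\ge\pi s^2/\{4A(s)\}$. So on the event in question, $\sum w_jq(2^{-j})/A(2^{-j})$ is almost surely finite for every summable sequence $w_j$. Hence the ratios $q(2^{-j})/A(2^{-j})$ are bounded in probability there. Otherwise, along some subsequence $j_i$ they would exceed $2^i$ with probability bounded away from 0, and the choice $w_{j_i}=2^{-i}$ would give a contradiction. Monotonicity of $A$ and Proposition 3.1 extend the bound to all small $\varepsilon$.

*Step 3: an exposed point of the clump.* Let $\mathcal C_t$ be the component of $U(t,1)$ that contains $x_0$, and let $\mathcal G_t$ be the $\sigma$-field generated by its grains. As $t$ decreases to 0, the $\sigma$-fields $\mathcal G_t$ increase and $\mathcal C_t$ increases to $\mathcal C$. Call $z\in\partial\mathcal C_t$ *exposed* if $\bar B(z,3t)\subset\mathcal R$ and $z$ lies on the boundary of an open disc of radius $t$ that misses $\mathcal C_t$.

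If $\mathcal R$ straddles $\mathcal C$, then exposed points exist for all small $t$. To see this, take $x_1\notin\bar{\mathcal C}$ very close to a point of $\mathcal R\cap\partial\bar{\mathcal C}$, and let $z$ be a point of $\bar{\mathcal C}_t$ nearest to $x_1$.

We show that $P(\mathcal E\mid\mathcal G_t)\ge c$ whenever $t\le t_0$ and an exposed point exists, with $c$ independent of $t$. Since $\mathcal E$ is determined by $\mathcal C$, Lévy's zero–one law will then give (4.9).

Choose an exposed point $z$ as a function of $\mathcal C_t$. Given $\mathcal G_t$, the other grains of scale greater than $t$ form a Poisson process, and none of them contains $z$. By (3.1), with probability at least $c$ none meets $B(z,4t)$. Suppose that this happens, and condition on $F=U(t,1)$ from now on. For $\varepsilon\le t$, put
$$T_\varepsilon=\{y\in B(z,3t):J_y\text{ occurs}\}.$$
Let $\sigma_\varepsilon$ be Lebesgue measure on $T_\varepsilon$, divided by $t^2q(\varepsilon,t)$. By Lemma 3.3, its expected mass lies between $c$ and $C$. Points of $T_\varepsilon$ are within $\varepsilon$ of $\mathcal C$ and lie outside $U(\varepsilon,1)$. Since grains are open, every weak limit of $\sigma_\varepsilon$ as $\varepsilon\to0$ is carried by $\partial\mathcal C\cap\mathcal R$.

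*Step 4: the second moment.* Let $\varepsilon\le s\le t$, and let $x,y\in T_\varepsilon$ satisfy $4s\le|x-y|<8s$. Both points lie in $B(w,10s)$ for a set of $w\in B(z,5t)$ of area at least $s^2$. For each such $w$ the following event $O_w$ occurs: no grain of scale at most $t$ contains $B(w,10s)$, and
$$R'_w(20s,t)\ge\min\{t,\operatorname{dist}(w,\partial F)\}.$$
By Lemmas 3.3(i) and 3.4,
$$\int_{B(z,5t)}P(O_w)\,dw\le Ct^2q(s,t).$$

By (3.3), the events $I_x$ and $I_y$ also occur, when they are defined with $s$ in place of $t$ and $U(s,1)$ in place of $F$. Condition on all grains except those of scale at most $s$ that meet $B(w,11s)$. This determines $O_w$ and $U(s,1)$, and it makes $I_x$ and $I_y$ independent. Apply Lemma 3.3(i) to each of them, and then use Proposition 3.1:
$$E(\sigma_\varepsilon\times\sigma_\varepsilon)(4s\le|x-y|<8s)\le\frac{Cs^{-2}\{s^2q(\varepsilon,s)\}^2\,t^2q(s,t)}{\{t^2q(\varepsilon,t)\}^2}\le C\,\frac{N(t)}{N(s)}.$$
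By the first moment bound, pairs with $|x-y|<8\varepsilon$ contribute at most $CN(t)/N(\varepsilon)$. Summing over dyadic scales with the help of (4.8), we get
$$E(\sigma_\varepsilon\times\sigma_\varepsilon)(|x-y|<8s)\le CN(t)/N(s),\qquad\varepsilon\le s\le t.\tag{4.10}$$

The case $s=t$ bounds the second moment of the total mass. By the Paley–Zygmund inequality, the mass is at least $c$ with probability at least $2c_1$, where $c_1>0$ does not depend on $t$. Next restrict the sum defining $\Phi$ to $2^{-j}\ge\varepsilon$. By (4.10), the expected energy of $\sigma_\varepsilon$ for this truncated kernel is bounded uniformly in $\varepsilon$.

So, for a suitable $C_t$, with probability at least $c_1$ the mass lies in $[c,C_t]$ and the truncated energy is at most $C_t$. With probability at least $c_1$ this happens for infinitely many $\varepsilon=2^{-i}$. Take a weak limit along such a sequence. By lower semicontinuity it is a nonzero measure of finite $\Phi$-energy, and so $\mathcal E$ occurs. This proves (4.9). ∎

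**PROOF OF THEOREM 2.2.** Suppose that the model is separated and $M(0,1)=\infty$. Then $\ell(\varepsilon)\to\infty$ by Theorem 2.3, and so $A(\varepsilon)/\varepsilon\to\infty$ in probability on the event in Theorem 2.1(ii). For a subset of a curve of finite length, $A(\varepsilon)/\varepsilon$ is bounded. Taking rational $x_0$ and $\mathcal R$ proves the last assertion.

Now let $M(0,1)<\infty$. The model is separated by Theorem 2.4. Fix $\rho$ with $4bM(0,\rho)\le\frac12$, and call a grain small if its scale is at most $\rho$, and large otherwise. Poincaré's formula [Santaló (1976)] states that the number of intersections of two curves of lengths $L$ and $L'$, integrated over translations and averaged over rotations, is $2LL'/\pi$. So the small grains whose boundaries meet the boundary of a given grain $G$ have expected total perimeter at most $4bM(0,\rho)L(G)\le L(G)/2$.

For a large grain $G$, let $\Gamma(G)$ be the union of $\partial G$ and the boundaries of all grains that can be reached from $G$ by a chain of distinct small grains in which consecutive boundaries meet. The Mecke formula, summed over the length of the chain, shows that the expected total perimeter of these grains and $G$ is at most $2L(G)$. A finite connected union of closed curves is traced by one closed curve of the same total length. By the Arzelà–Ascoli theorem, the closure of $\Gamma(G)$ therefore lies on a curve of finite length.

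By stationarity, the sum over large $G$ of the length of $\Gamma(G)$ inside a bounded set has finite mean. If $G$ is far from a disc $\mathcal R$ and $\Gamma(G)$ meets $\mathcal R$, then $\Gamma(G)$ has length at least 1 within distance 1 of $\mathcal R$. Hence only finitely many of the sets $\Gamma(G)$ meet any given disc.

Call a grain maximal if it lies in no other grain. Each grain lies in only finitely many others, so a clump $\mathcal C$ is the union of its maximal grains. The boundaries of overlapping maximal grains meet. For small rational $\rho$, one of the maximal grains of $\mathcal C$ is large, and then the boundary of each of them lies in some $\Gamma(G)$. A point of $\partial\mathcal C$ is uncovered and is a limit of points of maximal grains. It is therefore a limit of points on their boundaries. Thus $\partial\mathcal C\cap\mathcal R$ lies on finitely many curves of finite length, and these may be joined into one.

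The upper Minkowski dimension of this set is then at most 1. If $\mathcal R$ straddles $\mathcal C$, its Hausdorff dimension is at least 1 by Theorems 2.1 and 2.3. ∎

**PROOF OF THEOREM 2.5.** In a merged model $U$ is dense and connected, and it remains so when grains are added. Let $\gamma_c$ be the supremum of those $\gamma$ for which the model is separated. The model is then separated for $\gamma<\gamma_c$ and merged for $\gamma>\gamma_c$. Since $\sup_tM(t/2,t)=O(\gamma)$, Theorem 2.4 gives $\gamma_c>0$.

By scaling, $f_1(1/h)=f_{\alpha^j}(\alpha^j/h)$ for every $j$. By Lemma 4.1, this is at most $1-c$ for all $\gamma<\gamma_c$. A crossing uses finitely many grains, so its probability is left-continuous in $\gamma$. The bound therefore holds at $\gamma_c$, and the model is separated there too.

Scaling also gives $q(\alpha^{i+j},\alpha^j)=q(\alpha^i)$. By Proposition 3.1, the sequence $\log q(\alpha^i)$ is additive up to a bounded error. It therefore differs by a bounded amount from a linear function of $i$, whence $\ell(\varepsilon)\asymp\varepsilon^{1-\delta}$. Part (i) now follows from Theorems 2.1 and 2.3, and its two bounds force $\gamma_c<1$. Part (ii) follows from Theorem 2.4 on dividing by $\log(1/\varepsilon)$ and letting $\varepsilon\to0$.

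For $\gamma>\gamma_c$ the single clump is dense, so its boundary is the whole uncovered set. The dimension of that set is classical [Zähle (1984)], and we recall the argument. By (3.1), the set meets a given disc of radius $\varepsilon$ with probability $O(\varepsilon^\gamma)$. This gives the upper bound $2-\gamma$. Only grains of scale greater than $|x-y|$ can cover both $x$ and $y$, and so
$$P\{x,y\notin U(\varepsilon,1)\}\le Cp(\varepsilon)^2|x-y|^{-\gamma},\qquad|x-y|\le1.$$
For $\gamma<2$, the energy argument used above gives the lower bound with positive probability. Ergodicity makes it almost sure. ∎
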